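\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Equal-Weight Wasserstein Barycenters:\\ A Sharp Factor of Two from Dimension Three On}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Particle methods for the quadratic Wasserstein barycenter of $N$ uniform $M$-point measures commonly search only among uniform measures. We determine the worst-case price of this restriction. In every dimension $D\ge3$, the supremum of the ratio between the restricted and the true optimal value lies between $2-2/N$ and $2-1/(N-1)$, even if $kM$ particles are allowed for any fixed $k$. Over all $N$ it is therefore exactly $2$, a factor already guaranteed by returning the best input measure. Moreover, in $\R^3$ and for every fixed $N\ge3$, it is NP-hard under randomised reductions to approximate the restricted problem within any factor below $2-2/N$. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method for it has a ratio below $2$ for all $N$, although the unrestricted problem in $\R^3$ is solvable in polynomial time. For three measures in the plane and $M$ particles, the worst-case price lies between $4/3$ and $3/2$.
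\end{abstract}

\section{Introduction}
Wasserstein barycenters (Agueh and Carlier \cite{AC}) average images and shapes in a way that respects their geometry, but they are expensive to compute. Heinemann, Munk and Zemel \cite{HMZ} reduce the expense in two steps. They first replace each input by the empirical measure of a sample, and prove error bounds for the exact barycenter of the samples. Their SUA-algorithm then looks for this barycenter among uniform measures with as many points as each sample, so that only positions have to be optimised. The second step rests on their \emph{uniformity conjecture}, that uniform $M$-point measures always have a uniform $M$-point barycenter.

The conjecture is false as it stands (Emami and Pass \cite{EP}), but the reported violations are a few per cent at most. The practical questions thus remain. How much can equal weights lose, and how well can the best equal-weight measure be found efficiently? We show that from dimension three on, and for many measures, both questions have the worst possible answer.

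\subsection{The Equal-Weight Barycenter Problem}
Let $\U_M$ be the set of measures $M^{-1}\sum_{a=1}^M\delta_{x_a}$ on $\R^D$, which we call \textbf{clouds} of size $M$. As in an empirical measure, points may be repeated. For $\mu_1,\dots,\mu_N\in\U_M$ and an integer $k\ge1$, put
\[
F(\nu)=\frac1N\sum_{i=1}^NW_2^2(\mu_i,\nu),\qquad F^*=\min_\nu F(\nu),\qquad F_k^*=\min_{\nu\in\U_{kM}}F(\nu).
\]
Then $F^*\le F_k^*\le F_1^*$. The case $k>1$ covers the use of more particles, and also the linear average of $k$ runs of an equal-weight solver. The \textbf{price of equal weights} is
\[
\Gamma(N,k,D)=\sup F_k^*/F^*,
\]
where the supremum is over all $M$ and all clouds in $\R^D$ with $F^*>0$.

A \textbf{plan} is a measure $\gamma$ on $(\R^D)^N$ with marginals $M\mu_1,\dots,M\mu_N$, so that each point carries mass one. Its cost is
\[
C(\gamma)=\sum_x\gamma(x)\sum_{i<j}\|x_i-x_j\|^2 .
\]
We shall use the standard identities
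\begin{equation}\label{eq:plans}
N^2MF^*=\min_\gamma C(\gamma),\qquad N^2MF_k^*=\min\{C(\gamma):\gamma(x)\in k^{-1}\Z\text{ for all }x\}.
\end{equation}
In one direction, push $\gamma/M$ forward by the centroid $\bar x$. In the other, glue optimal couplings along $\nu$; for $\nu\in\U_{kM}$ these can be taken to be matchings of $kM$ points, by Birkhoff's theorem. In particular, $F_1^*$ corresponds to the Monge problem of multi-marginal transport, also known as multi-dimensional assignment with sum-of-squares costs.

\subsection{Equal-Weight Barycenter Computation}
Optimising the positions of finitely many particles goes back to Cuturi and Doucet \cite{CD}, among others; see Portales et al.\ \cite{PPC} for the sample complexity of such problems. With free weights, $NM-N+1$ atoms suffice for an exact barycenter (Anderes et al.\ \cite{ABM}), and one can be found in polynomial time in any fixed dimension (Altschuler and Boix-Adser\`a \cite{AB}).

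With equal weights, the counterexample of Emami and Pass \cite{EP} has three planar clouds of three points. The largest loss in their random planar experiments is $4.3\%$, and they ask for a rigorous quantification of the error of the Monge ansatz. Borgwardt and Patterson \cite{BP} show that finding an exactly optimal sparse barycenter is NP-hard for three planar measures. We know of no earlier constant-factor inapproximability result for the equal-weight problem in fixed dimension.

The known approximation algorithms match all clouds to one of them (Bandelt et al.\ \cite{BCS}; von Lindheim \cite{vL}). Kuroki and Matsui \cite{KM} draw these matchings at random from a convex relaxation and obtain the ratio $5/2-3/N$.

\subsection{Our Approach}
We prove that for all $N\ge3$, $k\ge1$ and $D\ge3$,
\begin{equation}\label{eq:main}
2-\frac2N\ \le\ \Gamma(N,k,D)\ \le\ 2-\frac1{N-1},
\end{equation}
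and that approximating $F_1^*$ within a factor below $2-2/N$ is NP-hard under randomised reductions, already in $\R^3$ (Theorems~\ref{thm:gap} and~\ref{thm:hard}). The best of the input clouds always has $F(\mu_r)\le2F^*$. In terms of a guarantee valid for all $N$, this trivial choice is therefore optimal.

The lower bounds come from clouds that share almost all of their points. The shared points are strung along the edges of a graph, and the barycenter problem becomes one of routing $N$ coloured flows, where only differences between colours are paid for. On the lattice points of a large simplex there is a flow in which all colours meet at every vertex and each colour advances in a fixed direction. A flow with thin, tree-like support has to zigzag instead, and pays $2-2/N$ times as much. Equal weights make the flow discrete. We build a random cover of the lattice in which a cheap discrete flow must have thin support, unless it encodes a solution of a hard constraint satisfaction problem.

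\medskip\noindent\textbf{Borrowed Tools.}
Chains of closely spaced points were used for the travelling salesman problem with squared distances by de Berg et al.\ \cite{dB}. Vector-valued flows and their calibrations appear in relaxations of the Steiner problem (Marchese and Massaccesi \cite{MM}). Our source of hardness is the 2-to-1 games theorem \cite{DKKMS,KMS}. Random sparsification of games is used for bounded-degree problems by Lee and Manurangsi \cite{LM}, and the percolation estimate in Lemma~\ref{lem:colour} is a Peierls argument as in Benjamini and Schramm \cite{BS}.

\subsection{Outline}
Section~\ref{sec:upper} proves the upper bound in \eqref{eq:main}. Section~\ref{sec:lower} contains the main results. Section~\ref{sec:further} treats the plane, and Wasserstein medians in finite metric spaces, for which the constant is exactly $2-2/N$. Two lemmas are proved in the Appendix.

\section{Randomised Rounding}\label{sec:upper}
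We apply the rounding of Kuroki and Matsui \cite{KM} to an optimal plan.

\begin{theorem}\label{thm:upper}
For all $N\ge2$ and all clouds $\mu_1,\dots,\mu_N\in\U_M$,
\[
\min_rF(\mu_r)\le2F^*,\qquad F_1^*\le\Big(2-\frac1{N-1}\Big)F^*.
\]
For fixed $N$, the second bound is met in expectation by a randomised polynomial-time algorithm.
\end{theorem}
\begin{proof}
Represent an optimal plan by random indices $I_1,\dots,I_N$, each uniform on $[M]=\{1,\dots,M\}$, and let $X_i$ be the $I_i$-th point of $\mu_i$. The average of $F(\mu_r)$ over $r$ is at most $N^{-2}\sum_{i,r}\E\|X_i-X_r\|^2=2F^*$.

Fix $r$. By Birkhoff's theorem there are independent random permutations $\sigma_i$ with $\mathbb P(\sigma_i(a)=a')=\mathbb P(I_i=a'\mid I_r=a)$. They define a random integral plan. Its mean is $M$ times the law of a tuple $X'$ whose entries are independent given $I_r$ and have the same conditional laws as the $X_i$. Write $\Var_r$ for the trace of the conditional covariance given $I_r$. Since $N^{-2}\sum_{i<j}\|x_i-x_j\|^2=N^{-1}\sum_i\|x_i\|^2-\|\bar x\|^2$, the expected cost divided by $N^2M$ equals
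\[
F^*+\E\Var_r\bar X-\E\Var_r\bar X'.
\]
By the Cauchy--Schwarz inequality, $\Var_r\bar X'=N^{-2}\sum_{i\ne r}\Var_rX_i\ge(N-1)^{-1}\Var_r\bar X$. Also $\E\Var_r\bar X\le\E\|\bar X-X_r\|^2$, and the average of the last quantity over $r$ is $F^*$. Choosing $r$ uniformly gives the bound. For fixed $N$, the optimal plan solves a linear program of polynomial size.
\end{proof}

\section{The Price of Equal Weights}\label{sec:lower}
We now state the main results.

\begin{theorem}\label{thm:gap}
For all $N\ge3$, $k\ge1$ and $D\ge3$, we have $\Gamma(N,k,D)\ge2-2/N$. Consequently $\sup_N\Gamma(N,k,D)=2$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $N\ge3$, $k\ge1$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no randomised polynomial-time algorithm which, given any $N$ clouds of size $M$ in $\mathbb Q^3$, returns with probability at least $2/3$ a measure $\nu\in\U_{kM}$ with
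\[
F(\nu)\le(2-2/N-\varepsilon)F_1^*.
\]
\end{theorem}

\begin{remark}
The algorithm in Theorem~\ref{thm:hard} may use $kM$ particles and competes only against $M$. Repeated points play no role in either theorem, since moving every input point by at most $t$ changes each $F(\nu)^{1/2}$ by at most $t$.
\end{remark}

\subsection{From Clouds to Flows}
A \textbf{network} is a finite connected simple graph with oriented edges, positive integer lengths $\ell_e$, and supplies $b(v)\in\mathbb N_0^N$ such that $\sum_vb_i(v)$ does not depend on the \textbf{colour} $i\in[N]$. Write $\one=(1,\dots,1)$, and $\ee_i$ for the unit vectors of $\R^N$. A \textbf{flow} assigns a vector $\phi(e)\in\R^N$ to each edge so that
\[
\dv\phi(v)-b(v)\in\R\one\qquad\text{for every vertex }v,
\]
where $\dv\phi$ is outflow minus inflow. It is \textbf{$k$-integral} if all its entries lie in $k^{-1}\Z$. With $\osc x=\max_ix_i-\min_ix_i$ and $g(t)=\max(|t|,t^2)$, define
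\[
|\phi|_1=\sum_e\ell_e\|\phi(e)\|_1,\quad |\phi|_{\osc}=\sum_e\ell_e\osc\phi(e),\quad
\C(\phi)=\sum_e\ell_e\sum_{i<j}g\big(\phi_i(e)-\phi_j(e)\big).
\]
The triangle inequality gives
\begin{equation}\label{eq:compare}
\C(\phi)\ge(N-1)|\phi|_{\osc},\qquad \C(\phi)\le(N-1)|\phi|_1\ \text{ if all entries lie in }[0,1].
\end{equation}
A \textbf{drawing} in $\R^D$ places the vertices at distinct integer points so that the edges, as straight segments, meet only at common endpoints.

\begin{lemma}\label{lem:clouds}
Consider a network drawn in $\R^D$, and positive integers $k$, $\Phi$ and $1/\eta\ge3$. There are $\kappa>0$ and clouds $\mu_1,\dots,\mu_N$ of a common size in $\mathbb Q^D$ with the following properties.
\begin{itemize}
\item[(i)] If $\phi$ is a flow with entries in $[0,1]$, then $\kappa F^*\le\C(\phi)$. If the entries lie in $\{0,1\}$, then $\kappa F_1^*\le\C(\phi)$.
\item[(ii)] If every $k$-integral flow has $\C(\phi)\ge\Phi$, then $\kappa F_k^*\ge(1-2\eta)^2\Phi$.
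\end{itemize}
For fixed $N,D,k,\eta$ and bounded lengths and supplies, the clouds and $\kappa$ can be computed in time polynomial in $\Phi$, the number of vertices and the largest absolute coordinate.
\end{lemma}

The proof is in the Appendix. Every network can be drawn in $\R^3$ by placing its $j$-th vertex at $(j,j^2,j^3)$, because no four of these points are coplanar. It remains to construct suitable networks.

\subsection{Random Covers of the Simplex Lattice}
A \textbf{game} with alphabet $[q]$ is a bipartite multigraph without isolated vertices, together with a map $\pi_f:[q]\to[q]$ for each edge $f$, under which every label has at most two preimages. A labelling $\lambda$ of the vertices satisfies the edge $f$ from a left vertex $t$ to a right vertex $t'$ if $\pi_f(\lambda(t))=\lambda(t')$. The \textbf{value} of the game is the largest fraction of edges satisfied by one labelling.

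\begin{theorem}[2-to-1 games theorem \cite{DKKMS,KMS}]\label{thm:games}
For every $\delta>0$ there is a $q$ such that it is NP-hard to distinguish games with alphabet $[q]$ and value at least $1-\delta$ from those with value at most $\delta$.
\end{theorem}

Here edge weights have been replaced by parallel edges in the usual way, and the smaller alphabet is viewed as a subset of the larger.

\begin{proposition}\label{prop:network}
Fix integers $N,n\ge3$ and $k\ge1$. There is a $\delta>0$ such that, for each fixed $q$, a randomised polynomial-time algorithm turns a game with alphabet $[q]$ into a network with lengths in $\{1,2n\}$ and $B\ge1$ unit supplies of each colour, with the following properties.
\begin{itemize}
\item[(a)] If the value is at least $1-\delta$, there is a flow with entries in $\{0,1\}$ and $(N-1)|\phi|_1\le NB(n+N)$.
\item[(b)] If all $\pi_f$ are bijections, there is a flow with entries in $[0,1]$ satisfying the same bound.
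\item[(c)] If the value is at most $\delta$, then with probability at least $2/3$ every $k$-integral flow has $|\phi|_{\osc}\ge2B(n-2)$.
\end{itemize}
\end{proposition}

The construction has three layers.

\medskip\noindent\textbf{The Lattice.}
The \emph{lower} points are the $z\in\mathbb N_0^N$ with coordinate sum $n-1$, and the \emph{upper} points are those with sum $n$. An edge of colour $i$ leads from each lower point $z$ to $z+\ee_i$. An upper point $y$ lacks an edge of colour $i$ exactly when $y_i=0$; we then say that it has a \emph{port} of colour $i$. There are $H=\binom{n+N-2}{N-1}$ lower points and $P=\binom{n+N-2}{N-2}$ ports of each colour, so that
\begin{equation}\label{eq:count}
(N-1)H=nP.
\end{equation}
Let $V_0$ be the number of points and $E_0=NH$ the number of edges.

\medskip\noindent\textbf{The Cover.}
Let $\mathcal E$ be the edge set of the game, let $T$ be a large constant, and put $L=T|\mathcal E|$. For each pair $(z,t)$ consisting of a lower point and a left vertex, or of an upper point and a right vertex, create a \emph{group} of $T\deg t$ \emph{cells}. For each group and each colour of an edge at $z$, choose independently a uniformly random bijection between the cells of the group and the \emph{slots} $(f,j)$, where $f$ is incident to $t$ and $j\in[T]$.

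For each lattice edge $(z,z+\ee_i)$, each $f=(t,t')\in\mathcal E$ and each $j\in[T]$, create a \emph{link} of colour $i$. It joins the cells of the groups $(z,t)$ and $(z+\ee_i,t')$ which hold the slot $(f,j)$ in colour $i$. Cells and links form an $L$-fold cover of the lattice. In particular, each cell has at most one link of each colour.

\medskip\noindent\textbf{The Network.}
Each cell $x$ contains $q$ \emph{inner vertices} $(x,a)$, $a\in[q]$. A link from $x$ to $x'$ with game edge $f$ carries the $q$ \emph{inner edges} from $(x,a)$ to $(x',\pi_f(a))$. They have length $1$ and the colour of the link. An inner vertex meets at most $2N$ inner edges.

For each port of colour $i$ and each cell above its lattice point, add a \emph{terminal} with supply $\ee_i$. Edges of length $1$ and colour $i$ lead from it to the $q$ vertices of that cell. There are $B=PL$ terminals of each colour, and no other supplies. Finally, add an \emph{apex}, with edges of length $2n$ from every lower inner vertex and to every upper one.

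\medskip
The next lemma says in which sense a discrete flow has thin support. Call a set of inner vertices \textbf{$K$-thin} if it has at most $K$ vertices in each cell.

\begin{lemma}\label{lem:colour}
Given $N,n,K$ and $\theta>0$, there are $\delta>0$ and constants $T=T(q)$ such that, for every game of value at most $\delta$, the following holds with probability at least $2/3$. For every $K$-thin set $X$ there are a map $c:X\to[N]$ and a set of at most $\theta L$ \emph{bad} cells such that each inner edge $vv'$ with both ends in $X$ and outside the bad cells has colour $c(v)$ or $c(v')$.
\end{lemma}

The proof is in the Appendix. It is essential that $\delta$ does not depend on $q$, because $q$ depends on $\delta$ in Theorem~\ref{thm:games}.

\begin{proof}[Proof of Proposition~\ref{prop:network}]
Set $r=2n^2$, $\theta=1/(2nN^r)$ and $K=\lceil4knP/\theta\rceil$. Take $\delta$ and $T$ from Lemma~\ref{lem:colour}, decreasing $\delta$ so that $4n^2\delta\le1$.

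(a) Take an optimal labelling $\lambda$, and select the vertex $(x,\lambda(t))$ in each cell $x$ of each group $(z,t)$. Send $\ee_i$ from each terminal of colour $i$ to the selected vertex of its cell. For each link of colour $i$, send $\ee_i$ between the selected vertices of its cells: along the inner edge if the game edge is satisfied, and through the apex otherwise. Each selected vertex has divergence $\pm\one$, so this is a flow with entries in $\{0,1\}$. By \eqref{eq:count},
\[
(N-1)|\phi|_1\le(N-1)NL(H+P+4n\delta H)=NB(n+N-1+4n^2\delta)\le NB(n+N).
\]

(b) Put $\ee_i/q$ on every edge of colour $i$, and zero on the edges at the apex. Each inner vertex has exactly one edge of each colour, so this is a flow, and $|\phi|_1=NL(H+P)$.

(c) Work on the event of Lemma~\ref{lem:colour}, and let $\phi$ be $k$-integral. We may assume $|\phi|_{\osc}\le2nB$. Call $e$ active if $\osc\phi(e)>0$, in which case $\osc\phi(e)\ge1/k$. The active inner edges have at most $4knB$ endpoints, so at most $\theta L$ cells contain more than $K$ of them. Declare these cells bad and apply the lemma to the endpoints in the other cells. There are now at most $2\theta L$ bad cells. Extend $c$ arbitrarily to all inner vertices.

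For a cell $x$, let $\chi(x)=\min(1,d(x)/r)$, where $d(x)$ is the distance in the cover to the nearest bad cell. At most $2\theta LN^r=L/n$ cells have $\chi<1$. Define
\[
p(v)=\begin{cases}z+\frac12\ee_{c(v)}&\text{if $v$ is an inner vertex above a lower point $z$},\\
y-\frac12\ee_{c(v)}&\text{if $v$ is an inner vertex above an upper point $y$},\\
y-\frac12\ee_i&\text{if $v$ is a terminal of colour $i$ at a cell above $y$}.\end{cases}
\]
Let $u(v)=p(v)-N^{-1}(n-\frac12)\one$. Then $u(v)\perp\one$ and $\|u(v)\|_1\le2n$. Our dual potential is $w(v)=\chi(x)u(v)$, where $x$ is the cell of $v$, and $w=0$ at the apex.

We claim that every active edge $e=vv'$ satisfies
\begin{equation}\label{eq:lip}
\|w(v')-w(v)\|_1\le(1+1/n)\ell_e.
\end{equation}
For edges at terminals or at the apex this is immediate. For an inner edge of colour $i$,
\[
u(v')-u(v)=\ee_i-\tfrac12\ee_{c(v)}-\tfrac12\ee_{c(v')}.
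\]
If neither cell is bad, then $i\in\{c(v),c(v')\}$, so this vector has $1$-norm at most $1$, and the variation of $\chi$ adds at most $2n/r=1/n$. If one cell is bad, the left side of \eqref{eq:lip} is at most $2n/r$. This proves the claim.

For $h\perp\one$ we have $\langle h,x\rangle\le\frac12\|h\|_1\osc x$. Since $w\perp\one$, summation by parts yields
\[
-\sum_v\langle w(v),b(v)\rangle=\sum_{e=vv'}\langle w(v')-w(v),\phi(e)\rangle\le\frac{n+1}{2n}|\phi|_{\osc}.
\]
A terminal $v$ of colour $i$ has $y_i=0$, so $-u_i(v)\ge n/N$. Of the $NB$ terminals, at most $NL/n\le NB/n$ have $\chi<1$. The left side is therefore at least $B(n-1)$, and $|\phi|_{\osc}\ge2Bn(n-1)/(n+1)\ge2B(n-2)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:gap} and~\ref{thm:hard}]
Given $\varepsilon>0$, choose $n$ large and $\eta$ small so that
\[
A_0=NB(n+N),\qquad A_1=2(1-2\eta)^2(N-1)B(n-2)
\]
satisfy $A_1/A_0>2-2/N-\varepsilon$. Draw the network of Proposition~\ref{prop:network} in $\R^3$, and apply Lemma~\ref{lem:clouds} with $\Phi=2(N-1)B(n-2)$. By \eqref{eq:compare}, the resulting clouds satisfy $\kappa F_1^*\le A_0$ in case (a) and $\kappa F^*\le A_0$ in case (b). In case (c), they satisfy $\kappa F_k^*\ge A_1$ with probability at least $2/3$.

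For Theorem~\ref{thm:gap}, take $q\ge1/\delta$ and the game with two vertices and $q$ parallel edges, with $\pi_f(a)=a+f\bmod q$. Its value is $1/q$, so both (b) and (c) apply. Some outcome thus has $F_k^*\ge(A_1/A_0)F^*$ and $F_k^*>0$, whence $F^*>0$ by Theorem~\ref{thm:upper}. By \eqref{eq:plans}, embedding $\R^3$ in $\R^D$ changes neither value.

For Theorem~\ref{thm:hard}, start from a game in Theorem~\ref{thm:games} and run the supposed algorithm on the clouds. Compute $F(\nu)$ by solving $N$ assignment problems, and accept if $\kappa F(\nu)<A_1$. In both cases of Theorem~\ref{thm:games}, the answer is correct with probability at least $2/3$.
\end{proof}

\section{Two Further Settings}\label{sec:further}
\subsection{The Plane}
Random covers cannot be drawn in the plane. For $N=3$, however, the lattice itself is a honeycomb, and an area identity can take the place of Lemma~\ref{lem:colour}.

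\begin{theorem}\label{thm:plane}
We have $4/3\le\Gamma(3,1,2)\le3/2$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Take the lattice with $N=3$ and $n=m^2-1$. Let $\omega=\exp(2\pi\mathrm i/3)$, and place each point $z$ at $\zeta(z)=\sum_jz_j\omega^j$. The $m^2$ ports of colour $i$ lie along one side of a triangle. Divide them into $m$ blocks of $m$ consecutive ports. Just outside each block, place a terminal with supply $\ee_i$, with edges of colour $i$ and length $5m$ to the points of the block. For suitable positions of the terminals, a linear image of this picture is a drawing in $\R^2$. Each lattice point now has one edge of each colour. The flow with $\ee_i/m$ on every edge of colour $i$ has $\C=3mn+30m^2$.

Let $\phi$ be a $1$-integral flow, and put $a(e)=\sum_j\phi_j(e)\omega^j\in\Z[\omega]$. Let $Q$ and $S$ be the sums of $|a(e)|^2$ over lattice edges and terminal edges, respectively. Then $\C(\phi)=2Q+10mS$. Note also that $|a|\le|a|^2$ on $\Z[\omega]$.

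At a lattice point $v$, the values $a_1,a_2,a_3$ on the three edges sum to zero. Hence $a_j=\alpha\omega^j+\beta\omega^{-j}$, with $\alpha,\beta\in\Z[\omega]/\sqrt{-3}$. Put $A(v)=|\alpha|^2-|\beta|^2$. The triangle with consecutive sides $a_1,a_2,a_3$ has signed area $\frac{\sqrt3}4A(v)$. We claim that
\begin{equation}\label{eq:vertex}
\sum_j|a_j|^2+A(v)\ge\frac43\sum_j\re(a_j\omega^{-j}).
\end{equation}
This reads $4|\alpha|^2+2|\beta|^2\ge4\re\alpha$, which is clear if $\alpha=0$ or $|\alpha|\ge1$. Otherwise $|\alpha|^2=1/3$ and $\re\alpha\le1/2$. Then $\beta\ne0$ because $\alpha+\beta\in\Z[\omega]$, so $|\beta|^2\ge1/3$, and the claim follows.

Let $I$ be the sum of $\re(a(e)\omega^{-j})$ over lattice edges $e$, where $j$ is the colour of $e$. Summation by parts gives $I=-\sum_e\re\big(a(e)\overline{\zeta(y_e)}\big)$, the sum being over terminal edges $e$ with heads $y_e$. In a block of colour $i$, the values $a(e)$ sum to $\omega^i$, the points $\zeta(y_e)$ are within $2m$ of each other, and $\re(\omega^i\overline{\zeta(y_e)})=-n/2$. Thus $I\ge3mn/2-2mS$.

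To bound $\sum_vA(v)$, regard the terminal edges as disjoint outward rays. Since $a$ is conserved at every lattice point, it is the jump across edges of a complex function on the faces. The three faces around $v$ are mapped to the vertices of a triangle of signed area $\frac{\sqrt3}4A(v)$. In the shoelace formula the sides corresponding to lattice edges cancel. The total area is therefore that of the closed polygon whose steps are the values $-a(e)$ on the rays, in cyclic order. Replacing the steps of a block by their sum changes this area by at most $\frac14(\sum|a|)^2\le\frac m4\sum|a|^2$. What remains is an equilateral triangle of side $m$. Hence $\sum_vA(v)\le m^2+mS$.

Summing \eqref{eq:vertex} over all lattice points now gives
\[
2Q+S+m^2+mS\ge\tfrac43(2I-S)\ge4mn-7mS,
\]
so $\C(\phi)\ge4mn-m^2$. Apply Lemma~\ref{lem:clouds}, and let $m\to\infty$ and $\eta\to0$.
\end{proof}

\subsection{Wasserstein Medians}
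For the exponent $p=1$, the upper and lower bounds meet at every $N$.

\begin{theorem}
Fix $N\ge3$ and $k\ge1$. Replace $\R^D$ by an arbitrary finite metric space, given as part of the input, and $W_2^2$ by $W_1$. Then the supremum of $F_k^*/F^*$ is exactly $2-2/N$. The best input cloud achieves this ratio, and the conclusion of Theorem~\ref{thm:hard} holds.
\end{theorem}
\begin{proof}
By the triangle inequality, the average of $F(\mu_r)$ over $r$ is at most $(2-2/N)F^*$.

For the lower bounds, equip the network of Proposition~\ref{prop:network} with its path metric, and let $M\mu_i(v)=\deg v+b_i(v)$. A flow with entries in $[0,1]$ defines a probability measure $\nu$ by $M\nu=M\mu_i-\dv\phi_i$, independently of $i$. It satisfies $NMF(\nu)\le|\phi|_1$, and lies in $\U_M$ if $\phi$ is integral. Conversely, for $\nu\in\U_{kM}$, route optimal matchings from the $\mu_i$ to $\nu$ along shortest paths. This gives a $k$-integral flow with $|\phi|_{\osc}\le|\phi|_1\le NMF(\nu)$. Conclude as in the proof of Theorems~\ref{thm:gap} and~\ref{thm:hard}.
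\end{proof}

\section{Conclusion and Outlook}
In dimension three and above, equal weights can nearly double the optimal Fr\'echet value, and a constant multiple of particles does not help. They also turn a tractable problem into one for which, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time choice of initialisation, step size or restarts guarantees a ratio below two for all $N$. These are worst-case statements about relative error. They are compatible with the additive resampling bounds of \cite{HMZ}, and they do not say that typical samples are difficult.

Two questions remain open. For fixed $N$ and the quadratic cost, we have not closed the gap between $2-2/N$ and $2-1/(N-1)$. In the plane, we do not know the price for large $N$ or large $k$, nor whether $F_1^*$ admits a polynomial-time approximation scheme.

\appendix
\section{Auxiliary Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:clouds}]
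Cut each segment into three closed pieces of relative lengths $\eta$, $1-2\eta$ and $\eta$. Let $\rho\in(0,\eta]$ be at most the distance between any two disjoint pieces. The squares of these distances are positive rationals with polynomially bounded denominators, so $1/\rho$ can be taken polynomially bounded. Choose $h$ so that $kh\Phi<\rho^2$ and $1/h$ is a multiple of every $\ell_e/\eta$.

Divide each edge $e$, of Euclidean length $|e|$, into $n_e=|e|^2/(h\ell_e)$ equal \emph{gaps}, oriented like $e$. Each piece is a union of gaps, and each gap has squared length $h\ell_e/n_e$. Call the endpoints of the gaps \emph{sites}. The $i$-th cloud contains each site interior to an edge once, and each vertex $v$ with multiplicity $\deg v+b_i(v)$. Let $M$ be the common size and $\kappa=N^2M/h$. By \eqref{eq:plans}, it suffices to compare $C(\gamma)$ with $h\,\C(\phi)$.

(i) For each gap $(x,x')$ of an edge $e$ and each $t\in[0,1)$, form the tuple whose $i$-th entry is $x$ if $\phi_i(e)>t$ and $x'$ otherwise. Give it mass $dt$. Together these tuples cost $h\,\C(\phi)$. Their $i$-th marginal has mass $1$ at each interior site. At a vertex $v$ it has mass $\dv\phi_i(v)$ plus the in-degree of $v$. This equals $b_i(v)+s(v)$ with $s(v)$ independent of $i$, and it is at most $\deg v$. Adding the tuples $(v,\dots,v)$ with masses $\deg v-s(v)\ge0$ gives a plan at no further cost. The plan is integral if $\phi$ is.

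(ii) Let $\gamma$ be a plan with masses in $k^{-1}\Z$. We may assume $C(\gamma)\le h\Phi$, so that every tuple $x$ in its support has diameter below $\rho$. There are two cases.
\begin{itemize}
\item Some entry lies in the middle piece of an edge $e$. Then all entries are interior sites of $e$, and we say that $x$ has type $e$. Send mass $\gamma(x)$ of colour $i$ from $x_i$ to $x_1$ along $e$.
\item Otherwise all entries lie in end pieces at one vertex $v$. Send mass $\gamma(x)$ of colour $i$ from $x_i$ to $v$ along its end piece.
\end{itemize}
At each site, the resulting divergence in colour $i$ is the multiplicity in the $i$-th cloud, minus a quantity independent of $i$. In particular, the vectors on the gaps of one edge $e$ agree modulo $\R\one$. Choosing any of them as $\phi(e)$ defines a $k$-integral flow.

Fix $e$ and $i<j$. For a tuple $x$ of type $e$, let $d(x)$ be the number of gaps between $x_i$ and $x_j$. Only tuples of type $e$ use the $(1-2\eta)n_e$ middle gaps of $e$. Summing over these tuples,
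\[
\sum\gamma(x)d(x)\ge(1-2\eta)n_e|\phi_i(e)-\phi_j(e)|.
\]
Their total mass is at most $n_e$. The Cauchy--Schwarz inequality and $d^2\ge d$ therefore give
\[
\sum\gamma(x)d(x)^2\ge(1-2\eta)^2n_e\,g\big(\phi_i(e)-\phi_j(e)\big).
\]
Multiply by $h\ell_e/n_e$ and sum over $e$ and $i<j$ to obtain $C(\gamma)\ge(1-2\eta)^2h\,\C(\phi)\ge(1-2\eta)^2h\Phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:colour}]
Throughout, edges and connectivity refer to inner edges. Put $\beta=\theta/(3KV_0)$. Choose $p\in(0,1)$ so small that
\begin{equation}\label{eq:peierls}
\sum_{j\ge1}4^{Nj}p^{\max(1,\beta j)}\le\frac14,
\end{equation}
and put $\alpha=p\theta/6$. Then choose $\delta\le1/4$ so small that
\begin{equation}\label{eq:delta}
2^{E_0}\,(e4^N)^{KV_0}\,\big(e^2E_0K^2\delta/\alpha\big)^\alpha\le e^{-2}.
\end{equation}
None of these constants depends on $q$. A uniformly random labelling shows that the value is at least $1/q$, so $q\ge4$.

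\medskip\noindent\textbf{Step 1: A counting argument.}
Call a set $Z$ of links \emph{anchored} if there is a $K$-thin set $Y$ such that
\begin{itemize}
\item[(1)] after the edges over $Z$ are deleted, every component of $Y$ has at least $q$ vertices;
\item[(2)] every link of $Z$ carries an edge with both ends in $Y$.
\end{itemize}
We claim that, with probability at least $5/6$, every anchored set has fewer than $\alpha L$ links.

A link is named by a lattice edge and a slot, and these names are not random. Fix one of the at most $2^{E_0L}$ sets $Z$ with $|Z|\ge\alpha L$, and reveal the end cells of all links outside $Z$. This determines which sets $Y$ satisfy (1). With $m=KV_0L$, such a set has at most $m$ vertices and at most $m/q$ components. One vertex per component can be chosen in at most
\[
\sum_{j\le m/q}\binom{qm}{j}\le(eq^2)^{m/q}\le e^m
\]
ways. Exploring from these vertices recovers $Y$ with at most $2Nm$ yes-or-no questions. Hence there are at most $(e4^N)^m$ candidates for $Y$.

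Fix a candidate. In each group and colour, the cells whose slots are still hidden are matched uniformly to the slots belonging to $Z$. Suppose instead that each such slot picks one of these cells uniformly and independently, and let $p_\tau$ be the probability that the link $\tau\in Z$ then satisfies (2). Since $j^j/j!\le e^j$, the true conditional probability of (2) is at most $e^{2|Z|}\prod_{\tau\in Z}p_\tau$.

Fix a lattice edge, and label the game at random as follows. Each game vertex has one group above an end of this edge. It picks uniformly a cell of that group whose slot in the relevant colour is hidden, and then a uniform label among those of $Y$ in that cell. If no choice is available, it takes an arbitrary label. A link $\tau\in Z$ above this lattice edge, with game edge $f$, has $p_\tau\le K^2\,\mathbb P(f\text{ is satisfied})$. Summing over slots and lattice edges gives $\sum_{\tau\in Z}p_\tau\le E_0K^2\delta L$.

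By the inequality of arithmetic and geometric means, (2) thus has probability at most $(e^2E_0K^2\delta/\alpha)^{|Z|}$. By \eqref{eq:delta}, the union bound over $Y$ and $Z$ is at most $e^{-2L}<1/6$. This proves the claim.

\medskip\noindent\textbf{Step 2: Short cycles.}
Exploring the ball of radius $q$ around a cell reveals $O_{N,q}(1)$ links. Each new link ends in a cell that is uniform among at least $T-O_{N,q}(1)$ cells. The ball therefore contains a cycle with probability $O_{N,q}(1/T)$. By Markov's inequality, for $T$ large enough and with probability at least $5/6$, this happens for at most $\theta L/3$ cells.

Fix a cover for which the events of both steps hold, and a $K$-thin set $X$. Declare bad the cells whose balls contain a cycle, and discard their vertices from $X$.

\medskip\noindent\textbf{Step 3: Peeling.}
For a subset $A$ of the current set, its \emph{boundary links} are those carrying an edge from $A$ to the rest of the current set. As long as possible, remove a nonempty connected subset $A$ with $|A|\le q$ and at most $1+\beta|A|$ boundary links.

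When $A$ is removed, choose a boundary link $\tau$, or any link at a cell of $A$ if there is none. Together with the links under the edges inside $A$, it forms a tree, by Step~2. For $v\in A$, let $c(v)$ be the colour of the first link on the path in this tree from the cell of $v$ towards $\tau$. If that cell is an end of $\tau$, take the colour of $\tau$. Every edge inside $A$, and every edge leaving $A$ over $\tau$, then has the colour of one of its ends. Declare bad one end cell of each of the other boundary links. Over the whole process this creates at most $\beta KV_0L=\theta L/3$ bad cells.

\medskip\noindent\textbf{Step 4: The remainder.}
Let $X_0$ be the final set, and $\mathcal L$ the set of links carrying an edge inside $X_0$. Include each link of $\mathcal L$ in a set $Z_0$ independently with probability $p$. Delete the edges over $Z_0$, and let $Y$ be the union of the components of $X_0$ with at least $q$ vertices. The set $Z$ of links in $Z_0$ that carry an edge with both ends in $Y$ is anchored. Hence $|Z|<\alpha L$.

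Fix $\tau\in\mathcal L$ and an edge $vv'$ of $X_0$ over it, and condition on $\tau\in Z_0$. If $v\notin Y$, its component is a connected set of some size $j<q$, all of whose boundary links lie in $Z_0$. Since the peeling has stopped, at least $\max(1,\beta j)$ of them differ from $\tau$. At most $4^{Nj}$ connected sets of size $j$ contain $v$. By \eqref{eq:peierls}, the conditional probability of $v\notin Y$ is at most $1/4$, and the same holds for $v'$. Thus $\E|Z|\ge p|\mathcal L|/2$, and $|\mathcal L|\le2\alpha L/p=\theta L/3$.

Declare bad one end cell of each link in $\mathcal L$, and define $c$ arbitrarily wherever it is still undefined. There are at most $\theta L$ bad cells in all. An edge of $X$ that avoids them does not lie inside $X_0$, so it was given the required colour in Step~3, when the first of its ends was removed.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}
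\bibitem{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{AB} J. M. Altschuler and E. Boix-Adser\`a. Wasserstein barycenters can be computed in polynomial time in fixed dimension. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{ABM} E. Anderes, S. Borgwardt and J. Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. \emph{Math. Methods Oper. Res.} 84, 2016.
\bibitem{BCS} H.-J. Bandelt, Y. Crama and F. C. R. Spieksma. Approximation algorithms for multi-dimensional assignment problems with decomposable costs. \emph{Discrete Appl. Math.} 49, 1994.
\bibitem{BS} I. Benjamini and O. Schramm. Percolation beyond $\Z^d$, many questions and a few answers. \emph{Electron. Commun. Probab.} 1, 1996.
\bibitem{dB} M. de Berg, F. van Nijnatten, R. Sitters, G. J. Woeginger and A. Wolff. The traveling salesman problem under squared Euclidean distances. \emph{STACS}, 2010.
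\bibitem{BP} S. Borgwardt and S. Patterson. On the computational complexity of finding a sparse Wasserstein barycenter. \emph{J. Comb. Optim.} 41, 2021.
\bibitem{CD} M. Cuturi and A. Doucet. Fast computation of Wasserstein barycenters. \emph{ICML}, 2014.
\bibitem{DKKMS} I. Dinur, S. Khot, G. Kindler, D. Minzer and M. Safra. Towards a proof of the 2-to-1 games conjecture? \emph{STOC}, 2018.
\bibitem{EP} P. Emami and B. Pass. On the existence of Monge solutions to multi-marginal optimal transport with quadratic cost and uniform discrete marginals. arXiv:2401.12417, 2024.
\bibitem{HMZ} F. Heinemann, A. Munk and Y. Zemel. Randomised Wasserstein barycenter computation: resampling with statistical guarantees. arXiv:2012.06397, 2020.
\bibitem{KMS} S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{Ann. of Math.} 198, 2023.
\bibitem{KM} Y. Kuroki and T. Matsui. An approximation algorithm for multidimensional assignment problems minimizing the sum of squared errors. \emph{Discrete Appl. Math.} 157, 2009.
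\bibitem{LM} E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. \emph{ITCS}, 2024.
\bibitem{vL} J. von Lindheim. Simple approximative algorithms for free-support Wasserstein barycenters. \emph{Comput. Optim. Appl.} 85, 2023.
\bibitem{MM} A. Marchese and A. Massaccesi. The Steiner tree problem revisited through rectifiable $G$-currents. \emph{Adv. Calc. Var.} 9, 2016.
\bibitem{PPC} L. Portales, E. Pauwels and E. Cazelles. Sample complexity of optimal transport barycenters with discrete support. arXiv:2505.21274, 2025.
\end{thebibliography}}
\end{document}
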